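# On Information Bottleneck for Band-Limited Gaussian Fields: The Exact Gain over Water-Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) of a jointly stationary Gaussian pair on $\mathbb Z^d$ is studied on growing convex windows. Each spectrum is assumed to be bounded above and below on an analytically parametrized band, and to vanish elsewhere. The SNR spectrum is bounded, and the samples are either exact or carry an exponentially small noise floor. We show that water-filling is then only a lower bound, and we determine the true IB rate. Each frequency must be weighted by the volume of the intersection of two convex bodies, which consist of the group delays that the two bands permit. For low-pass processes, the weight is computed at every noise-floor exponent. For fields, we construct a pair for which water-filling is exact on square windows, and is strictly exceeded when the windows are turned by 45°. The proof rests on a local scaling limit for multivariate Christoffel–Darboux kernels.

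## I. Introduction

The IB method [1] asks how much information about a hidden variable can be retained in a rate-limited description of a noisy observation. For jointly Gaussian vectors, the answer is a water-filling over the canonical correlations [2], [3]. Dikshtein, Weinberger and Shamai [4] define the IB rate of a stationary Gaussian pair as the limit of these vector problems. Invoking Szegő's theorem, they identify it with a water-filling over the SNR spectrum [4, Thm. 1].

That formula gives every frequency the same share of the degrees of freedom of a block, which can be wrong when both spectra have gaps. Suppose that a signal and an independent additive noise are both flat on a narrow band and zero outside it. Their block covariance matrices are nonsingular and proportional. The IB rate is therefore that of a full-band source, however narrow the band is.

This paper determines by how much water-filling is exceeded. We treat two different bands, any number of dimensions, and samples of finite precision. Finite precision shows what the gain costs. In two or more dimensions a further effect appears: the degrees of freedom at a given frequency have a shape, and counting them does not determine the rate.

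### A. Problem Formulation

Let $(\mathsf X_t,\mathsf Y_t)_{t\in\mathbb Z^d}$ be real, centered, jointly stationary and Gaussian. Its spectra $S_X,S_Y,S_{XY}$ are densities with respect to the uniform probability measure $\mu$ on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Logarithms are natural.

The *window* is a compact convex set $\Delta\subset\mathbb R^d$ of unit volume, with $0$ in its interior. The blocks are sets $\Lambda_n\subset\mathbb Z^d$ with $(n-n_0)\Delta\cap\mathbb Z^d\subset\Lambda_n\subset n\Delta$ for a fixed $n_0$. Thus $|\Lambda_n|\sim n^d$. Given exponents $\beta_X,\beta_Y\in(0,\infty]$, put
$$\mathbf X=(\mathsf X_t+e^{-\beta_Xn}\mathsf N_t)_{t\in\Lambda_n},\qquad \mathbf Y=(\mathsf Y_t+e^{-\beta_Yn}\mathsf N'_t)_{t\in\Lambda_n},$$
where $\mathsf N,\mathsf N'$ are standard white Gaussian fields, independent of each other and of the source. An infinite exponent means exact samples. For $C>0$, define
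$$R_n^{ib}(C)=\sup\Big\{\frac{I(\mathbf X;\mathsf Z)}{|\Lambda_n|}:\ \mathbf X\to\mathbf Y\to\mathsf Z,\ \ \frac{I(\mathbf Y;\mathsf Z)}{|\Lambda_n|}\le C\Big\},\qquad \mathcal R^{ib}(C)=\lim_{n\to\infty}R^{ib}_n(C).$$
The definition in [4] is the case $d=1$, $\Delta=[-\frac12,\frac12]$, $\beta_X=\beta_Y=\infty$.

A *band* $K$ is a finite union of sets $\Phi(\mathbb T^d)$. Here each $\Phi:\mathbb T^d\to\mathbb T^d$ is real analytic, has Jacobian $J\not\equiv0$, and has an essentially bounded number of preimages. The torus is a band. So are polytopes, balls and annuli: parametrize their pieces by a cube and substitute cosines. Let $K^\circ$ be the union of the sets $\Phi(\{J\ne0\})$. It is open, and $K\setminus K^\circ$ is null by Sard's theorem.

**Assumption 1.** The spectrum $S_X$ lies between two positive constants on a band $K_X$ and vanishes elsewhere. The same holds for $S_Y$ on a band $K_Y$. On $E=K_X\cap K_Y$, the coherence $\kappa=|S_{XY}|^2/(S_XS_Y)$ satisfies $0<\operatorname{ess\,sup}\kappa<1$.

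No continuity of the spectra is assumed. The SNR spectrum is $\Gamma=\kappa/(1-\kappa)$. For a positive integrable weight $v$ on $E$, let
$$\mathcal R_v(C)=\frac12\int_E\log^+\frac{1+\Gamma}{1+\theta}\;v\,d\mu,\qquad\text{where $\theta$ solves}\quad \frac12\int_E\log^+\frac{\Gamma}{\theta}\;v\,d\mu=C. \tag{1}$$
The formula of [4] is $\mathcal R_1(C)$, with $\Gamma$ read as zero outside $E$.

*Contributions.* Under Assumption 1, we prove that the IB rate exists and equals $\mathcal R_v(C)$, where $v\ge1$ is the volume of the intersection of two convex bodies (Theorem 1). The gain over $\mathcal R_1$ tends to zero with either floor exponent (Corollary 1). For low-pass processes, we find the entire trade-off between precision and rate (Theorem 3). For $d=2$, we show that the rate depends on the orientation of the window, even when the density of degrees of freedom of each field does not (Theorem 4).

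### B. Related Work

An earlier spectral formula for the IB appears in [5]. The corresponding formula for the mutual information rate, under regularity assumptions, is due to Pinsker [6]. Geiger and Koch [7] observed that block quantities and spectral quantities can disagree for band-limited processes, in the context of information dimension.

For a single measure, the density of degrees of freedom is the diagonal of the Christoffel–Darboux kernel. Under regularity conditions it converges weakly to an equilibrium measure, in one variable [8] and in several [9], [10]. Bedford and Taylor [11] related the equilibrium density of a real set to the volume of a convex body built from normal derivatives of Siciak's extremal function. Baran [12] bounded derivatives of polynomials by the same normal derivatives, and in one variable such bounds are known to be sharp [13]. Our convex bodies are weighted, periodic counterparts of those in [11], [12].

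Comparing two bands requires the kernel off its diagonal. In one variable, its scaling limit is the sine kernel, and we borrow the normal-family method of Lubinsky [14]. In several variables, Kroó and Lubinsky [15] obtained scaling limits by comparison with explicit models such as the ball. We are not aware of an earlier scaling limit for general bands, or of an earlier limit law for the canonical correlations of two fields with different bands in dimension $d\ge2$.

## II. Information Bottleneck for Band-Limited Fields

### A. Review: IB for Jointly Gaussian Vectors

Let $\lambda_1,\dots,\lambda_{|\Lambda_n|}$ be the squared canonical correlations of $(\mathbf X,\mathbf Y)$, and let $\gamma_i=\lambda_i/(1-\lambda_i)$.

**Lemma 1** ([2], [3], in the form of [4, Lemma 1])**.** *If the $\lambda_i$ are less than one and not all zero, then*
$$R^{ib}_n(C)=\frac1{2|\Lambda_n|}\sum_i\log^+\frac{1+\gamma_i}{1+\theta_n},\qquad\text{where}\quad\frac1{2|\Lambda_n|}\sum_i\log^+\frac{\gamma_i}{\theta_n}=C .$$

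The task is thus to find the limit law of the $\lambda_i$.

### B. IB for Jointly Gaussian Fields

For real $m>0$, let $\mathcal P_m$ be the set of filters $p(x)=\sum_{k\in m\Delta\cap\mathbb Z^d}c_ke^{ik\cdot x}$ with complex coefficients. Fix a band $K$ and an exponent $\beta$. Call $p\in\mathcal P_m$ *admissible of size $m$* if
$$|p|\le1\ \text{ on }K,\qquad |p|\le e^{\beta m}\ \text{ on }\mathbb T^d .$$
The *delay body* at $\omega\in K^\circ$ collects the normalized group delays that are available at unit gain:
$$B(\omega)=\operatorname{closure}\Big\{\tfrac1m\nabla\arg p(\omega):\ m>0,\ p\text{ admissible of size }m,\ |p(\omega)|=1\Big\}. \tag{2}$$
Pure delays show that $B(\omega)\supset\Delta$. The body can be larger, because a filter with high gain outside $K$ can extrapolate beyond the window. Write $B_X$ and $B_Y$ for the bodies of $(K_X,\beta_X)$ and $(K_Y,\beta_Y)$.

**Theorem 1.** *Under Assumption 1, the weight*
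$$v(\omega)=\operatorname{vol}\big(B_X(\omega)\cap B_Y(\omega)\big)$$
*is integrable on $E$. For every continuous $F:[0,1)\to\mathbb R$ with $F(0)=0$,*
$$\frac1{|\Lambda_n|}\sum_iF(\lambda_i)\longrightarrow\int_EF(\kappa)\,v\,d\mu. \tag{3}$$
*The IB rate exists, and*
$$\mathcal R^{ib}(C)=\mathcal R_v(C),\qquad \lim_{n\to\infty}\frac{I(\mathbf X;\mathbf Y)}{|\Lambda_n|}=\frac12\int_E\log(1+\Gamma)\,v\,d\mu .$$

**Corollary 1.** *Under Assumption 1,*
$$0\le\mathcal R^{ib}(C)-\mathcal R_1(C)\le\frac12\int_E\log(1+\Gamma)\,(v-1)\,d\mu .$$
*The difference is positive if $v>1$ almost everywhere on $E$. It is zero if either band is the whole torus, and it tends to zero as $\min(\beta_X,\beta_Y)\to0$.*

Two results underlie Theorem 1. The first makes the delay body computable. Write $h_A(y)=\sup_{t\in A}t\cdot y$, and define the extremal function
$$V(z)=\sup\Big\{\tfrac1m\log|p(z)|:\ m>0,\ p\text{ admissible of size }m\Big\},\qquad z\in\mathbb C^d .$$

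**Lemma 2.** *For $\omega\in K^\circ$, the set $B(\omega)$ is compact and convex, and*
$$h_{B(\omega)}(y)=\lim_{s\downarrow0}V(\omega-isy)/s .$$
*Moreover, as $x\to\omega$ and $y\to0$ in $\mathbb R^d$,*
$$V(x-iy)\le h_{B(\omega)}(y)+o(|y|). \tag{4}$$

The second result says that, near the frequency $\omega$, observing the block amounts to observing the field on the larger region $nB(\omega)$.

Let $S$ lie between two positive constants on $K$ and vanish elsewhere, and put $w_n=S+e^{-2\beta n}$. Let $P_n$ be the orthogonal projection of $L^2(\mathbb T^d,dx)$ onto
$$H_n=\operatorname{span}\{\sqrt{w_n}\,e^{ik\cdot x}:k\in\Lambda_n\}.$$
Let $k_{n,x}\in H_n$ represent evaluation at $x$. Define the isometry $L_n:L^2(\mathbb T^d)\to L^2(\mathbb R^d)$ by
$$(L_ng)(u)=n^{-d/2}g(\omega+u/n)\,\mathbf 1\{u\in[-\pi n,\pi n]^d\}.$$
Let $\Pi_B$ project $L^2(\mathbb R^d)$ onto the functions with spectrum in $B$, and put $k_B(u)=(2\pi)^{-d}\int_Be^{it\cdot u}dt$.

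**Theorem 2.** *If $\omega\in K^\circ$ is a Lebesgue point of $S$, then*
$$L_nP_nL_n^*\to\Pi_{B(\omega)}\ \text{ strongly},\qquad n^{-d/2}L_nk_{n,\omega}\to k_{B(\omega)}\ \text{ in }L^2(\mathbb R^d).$$

*Remark 1.* In particular, $(2\pi/n)^{d}\|k_{n,\omega}\|^2\to\operatorname{vol}B(\omega)$. Thus $\operatorname{vol}B(\omega)$ is the density, with respect to $\mu$, of the degrees of freedom of one field. We call it the *mode density*.

## III. Low-Pass Processes with a Noise Floor

Let $d=1$, $\Delta=[-\frac12,\frac12]$ and $0<W<\pi$. As $W'$ runs from $W$ to $\pi$, the function
$$b(W')=\frac12\int_W^{W'}\sqrt{\frac{\cos x-\cos W'}{\cos W-\cos x}}\,dx$$
increases continuously from $0$ to $\beta^*=\log\cot(W/4)$.

**Theorem 3.** *Let Assumption 1 hold with $K_X=K_Y=[-W,W]$, and let $W'$ solve $b(W')=\min(\beta_X,\beta_Y,\beta^*)$. Then $\mathcal R^{ib}=\mathcal R_v$ with*
$$v(\omega)=\sqrt{\frac{\cos\omega-\cos W'}{\cos\omega-\cos W}},\qquad|\omega|<W. \tag{5}$$
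*Hence water-filling is strictly exceeded for all positive exponents. The exact-sample rate is reached once both exponents are at least $\beta^*$.*

For a flat SNR $\gamma$, put $\alpha=\int_{-W}^Wv\,d\mu$. The rate is then
$$\mathcal R^{ib}(C)=\frac\alpha2\log\frac{1+\gamma}{1+\gamma e^{-2C/\alpha}} .$$
The effective bandwidth $\alpha$ rises from $W/\pi$ to $1$ as the smaller exponent rises from $0$ to $\beta^*$. For $W=\pi/2$, the full gain is reached when the floor is about $7.7n$ dB below the signal.

*Remark 2.* The integrals $b$ and $\alpha$ occur in Slepian's asymptotics for discrete prolate eigenvalues [16], which account for the case of flat spectra. Formula (5) tells at which frequencies the additional modes lie, as a nonflat SNR spectrum requires.

## IV. Dependence on the Window

In one dimension, with $\Delta=[-\frac12,\frac12]$, conjugating the filter shows that the delay bodies are symmetric intervals. The weight is then the smaller of the two mode densities. The next example shows that no formula in terms of the mode densities can hold for fields.

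Let $d=2$, and take the crossed bands $K_X=[-W,W]\times\mathbb T$ and $K_Y=\mathbb T\times[-W,W]$, where $0<W<\pi$. One such source is $S_X=\mathbf 1_{K_X}$, $S_Y=\mathbf 1_{K_Y}$, $S_{XY}=\frac12\mathbf 1_E$. For $\omega\in(-W,W)^2$, put
$$a_j=\sqrt{\frac{1+\cos\omega_j}{\cos\omega_j-\cos W}}>1,\qquad j=1,2 .$$

**Theorem 4.** *Let Assumption 1 hold with these bands, and let the samples be exact.*

1. *For the square $\Delta=[-\frac12,\frac12]^2$, we have $v=1$. Hence $\mathcal R^{ib}=\mathcal R_1$.*
2. *For the same square turned by 45°, we have*
$$v=1+\frac{(a_1-1)(a_2-1)}{a_1a_2-1}.$$
*Hence $\mathcal R^{ib}(C)>\mathcal R_1(C)$ for every $C>0$.*

*For both windows, the mode densities are $\operatorname{vol}B_X=a_1$ and $\operatorname{vol}B_Y=a_2$.*

With the first window, one field can be extrapolated only horizontally and the other only vertically, so the added regions do not meet. With the second window, the two bodies are rhombi that overlap outside the window.

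## V. Concluding Remarks

For the band-limited Gaussian sources of Assumption 1, water-filling is a lower bound on the IB rate, and the exact excess is governed by the overlap of two delay bodies. The excess requires exponentially fine precision in both blocks. Our results concern the limit of normalized mutual informations, as defined in [4], and we claim no coding scheme that attains the excess.

Spectra that decay to zero at the band edges and unbounded SNR spectra are not covered. It would also be interesting to find the window that maximizes the rate for a given pair of bands.

## Appendix

Below, $c$ denotes positive constants that may change from line to line and do not depend on $m$, $n$ or the filter.

### A. Estimates for Filters on a Band

Since $\Delta$ is convex, a product of admissible filters is admissible, and the sizes add. Since $0\in\Delta$, the size of an admissible filter may be increased freely.

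For $p\in\mathcal P_m$ and real $x,y$, the function
$$\zeta\mapsto p(x+\zeta y)\,e^{-i\zeta mh_\Delta(y)} \tag{6}$$
is a finite sum of exponentials with nonpositive frequencies. It is therefore bounded in the lower half-plane, and the maximum principle gives
$$|p(x-iy)|\le e^{mh_\Delta(y)}\max_{\mathbb T^d}|p|. \tag{7}$$

**Lemma 3.** *Call $p\in\mathcal P_m$ normalized if $m\ge1$ and $\int_K|p|^2d\mu\le1$.*

*(a) There is an integrable, locally bounded function $D$ on $K^\circ$ such that $|p(x)|^2\le m^dD(x)$ for all normalized $p$.*

*(b) If $p_j\in\mathcal P_{m_j}$ are normalized, $m_j\to\infty$, and $z_j\in\mathbb C^d$ satisfy $\operatorname{dist}(z_j,K)\to0$, then $\limsup_j m_j^{-1}\log|p_j(z_j)|\le0$.*

*(c) Each $\omega\in K^\circ$ has a complex neighborhood in which $V(z)\le c|\operatorname{Im}z|$.*

**Proof.** The Turán–Nazarov inequality [17] states that $\max_{\mathbb T}|q|\le(c/|A|)^{2l}\sup_A|q|$ for every univariate trigonometric polynomial $q$ of degree $l$ and every $A\subset\mathbb T$ of positive measure. Given an interval $I$, let $A$ be the part of $I$ on which $|q|^2$ is at most twice its mean over $I$. Then $|A|\ge|I|/2$, and so
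$$\int_{\mathbb T}|q|^2\le e^{c(l+1)}\int_I|q|^2 .$$
The band contains a box, and we apply this inequality in each variable in turn. The coefficients of a normalized $p$ are thus at most $e^{cm}$. Consequently,
$$|p(z)|\le e^{cm}\qquad\text{for }|\operatorname{Im}z|\le1. \tag{8}$$

(a) Each map $\Phi$ extends holomorphically to a strip $|\operatorname{Im}u|\le\eta$, with values in $|\operatorname{Im}z|<1$. Put $G=(p\circ\Phi)^2J$. The area formula and the bound on the number of preimages give $\int_{\mathbb T^d}|G|\le c$. By (8), $|G|\le e^{cm}$ on the strip.

The Fourier coefficients of $G$ therefore satisfy $|\hat G(k)|\le\min(c,e^{cm-\eta|k|})$. Summing them gives $|G|\le cm^d$ on $\mathbb T^d$. By the three-lines theorem,
$$|p(\Phi(u))|^2\,|J(u)|\le c\,m^de^{cm|\operatorname{Im}u|}\qquad\text{on the strip.} \tag{9}$$

Take $D(x)=c/\max|J(u)|$, where the maximum is over all the maps $\Phi$ and all real $u$ with $\Phi(u)=x$. The inverse function theorem shows that $D$ is locally bounded on $K^\circ$. It is integrable because, for each $\Phi$, the area formula gives
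$$\int\sum_{u\in\Phi^{-1}(x),\,J(u)\ne0}|J(u)|^{-1}\,dx\le(2\pi)^d .$$

(b) We follow the idea of Pleśniak [18]. Put $\psi_j=m_j^{-1}\log|p_j|$. Suppose that, along a subsequence, $\psi_j(z_j)\ge\delta>0$ and $z_j\to\Phi(u_0)$ with $u_0$ real.

By (8), the plurisubharmonic functions $\psi_j$ are uniformly bounded above on $|\operatorname{Im}z|<1$. They do not tend to $-\infty$ locally uniformly. By the compactness theorem and Hartogs' lemma [19, Thm. 4.1.9], a further subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a plurisubharmonic $\psi$ with $\psi(\Phi(u_0))\ge\delta$.

In the strip, $J\ne0$ almost everywhere, so preimages of null sets under $\Phi$ are null. Hence (9) gives $\psi(\Phi(u))\le c|\operatorname{Im}u|$ almost everywhere. The sub-mean value inequality for $\psi\circ\Phi$, on small balls around $u_0$, now yields $\psi(\Phi(u_0))\le0$. This is a contradiction.

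(c) Let $p$ be admissible. After taking a power, we may assume that $m\ge1$, so that $p$ is normalized. Then $|p\circ\Phi|\le1$ on $\mathbb T^d$ and $|p\circ\Phi|\le e^{cm}$ on the strip. The three-lines theorem gives $|p(\Phi(u))|\le e^{cm|\operatorname{Im}u|}$. Near $\omega$, one of the maps $\Phi$ has a holomorphic inverse $u(z)$ that sends real points to real points. Thus $|\operatorname{Im}u(z)|\le c|\operatorname{Im}z|$ there. ∎

We shall localize with the filter $\varphi(x)=\frac1{2d}\sum_{j=1}^d(1+\cos x_j)$. It belongs to $\mathcal P_{m_0}$ for some $m_0$, takes values in $[0,1]$ on $\mathbb T^d$, and equals one only at $0$.

**Lemma 4.** *Let $q_j\in\mathcal P_{m_j}$ with $m_j\to\infty$. Suppose that $|q_j|\le1$ on a fixed real neighborhood of $\omega$, and that*
$$\max_K|q_j|\le e^{o(m_j)},\qquad\max_{\mathbb T^d}|q_j|\le e^{\beta m_j+o(m_j)} .$$
*Then there are integers $l_j=o(m_j)$ such that $q_j(x)\varphi(x-\omega)^{l_j}$ is admissible of size $m_j+m_0l_j$.*

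**Proof.** Outside the neighborhood, $\varphi(x-\omega)\le e^{-c}$. Choose $l_j=o(m_j)$ so that $cl_j$ exceeds both error terms. ∎

### B. Proof of Lemma 2

Write $B=B(\omega)$. Let $p,p'$ be filters in (2), with sizes $m,m'$ and normalized delays $t,t'$. The filter $p^k(p')^{l}$ has normalized delay $(kmt+lm't')/(km+lm')$. These points are dense in the segment $[t,t']$, so $B$ is convex.

Since $|p|$ has an interior maximum at $\omega$, we have $\nabla\log p(\omega)=imt$. Hence $\frac1m\log|p(\omega-isy)|=s\,t\cdot y+O(s^2)$, and
$$h_B(y)\le\liminf_{s\downarrow0}V(\omega-isy)/s .$$
By Lemma 3(c), $B$ is bounded. It remains to prove (4).

Suppose that (4) fails. Then there are points $x_j\to\omega$, positive numbers $s_j\to0$, unit vectors $y_j\to y$, a number $a>h_B(y)>0$, and admissible filters $p_j$ of size $m_j$ with
$$|p_j(x_j-is_jy_j)|>e^{am_js_j}.$$
After taking powers, we may assume that $m_js_j\to\infty$. Put $r_j=\lceil m_j\sqrt{s_j}\,\rceil$, so that $r_j=o(m_j)$ and $m_js_j=o(r_j)$.

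Let $O\subset K$ be a closed ball centered at $\omega$, inside the neighborhood of Lemma 3(c). Let $(\xi_j,\sigma_j)$ maximize
$$\Psi_j(x,\sigma)=|p_j(x-i\sigma y_j)|\,\varphi(x-x_j)^{r_j}\,e^{-am_j\sigma}$$
over $O\times[0,s_j]$. Since $\Psi_j(x_j,s_j)>1$ and $\Psi_j(\cdot,0)\le1$, we have $\sigma_j>0$. The derivative of $\log\Psi_j$ in $\sigma$ is therefore nonnegative at the maximizer. That is,
$$y_j\cdot\operatorname{Im}\nabla\log p_j(\xi_j-i\sigma_jy_j)\ge am_j. \tag{10}$$
Lemma 3(c) gives $1<e^{cm_js_j}\varphi(\xi_j-x_j)^{r_j}$. Thus $\varphi(\xi_j-x_j)\to1$, and $\xi_j\to\omega$.

We now move the maximizer to $\omega$. Put
$$q_j(x)=A_j^{-1}\,p_j(x-\omega+\xi_j-i\sigma_jy_j)\,\varphi(x-\omega+\xi_j-x_j)^{r_j},\qquad A_j=e^{am_j\sigma_j}\Psi_j(\xi_j,\sigma_j)\ge1 .$$
A complex translation does not change the frequencies of a filter, so $q_j\in\mathcal P_{m_j+m_0r_j}$. By construction, $|q_j(\omega)|=1$. For large $j$, the hypotheses of Lemma 4 hold:

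- On the ball concentric with $O$ and of half its radius, $|q_j|\le1$ by maximality.
- On $K$, we have $|q_j|\le e^{o(m_j)}$ by Lemma 3(b).
- On $\mathbb T^d$, we have $|q_j|\le e^{\beta m_j+o(m_j)}$ by (7).

Lemma 4 turns $q_j$ into an admissible filter of size $m_j(1+o(1))$ with unit gain at $\omega$. All the factors $\varphi$ are positive near $\omega$ and do not affect the phase. By (10), the normalized delays $t_j\in B$ of these filters satisfy $t_j\cdot y_j\ge a-o(1)$. Since $B$ is compact, $h_B(y)\ge a$, a contradiction. ∎

### C. Proof of Theorem 2

Write $B=B(\omega)$, and let $\mathcal H$ be the range of $\Pi_B$. Since $\omega$ is a Lebesgue point, $\sqrt{w_n(\omega+u/n)}\to\sqrt{S(\omega)}$ boundedly and locally in measure.

*Step 1: If $g_n\in L_nH_n$ converge weakly to $g$, possibly along a subsequence, then $g\in\mathcal H$ and $g_n(0)\to g(0)$.*

Write $g_n=L_n(\sqrt{w_n}\,p_n)$ and $q_n=n^{-d/2}p_n\in\mathcal P_n$. The integrals $\int w_n|p_n|^2$ are bounded, and hence so are $\int_K|p_n|^2$. By Lemma 3(a), $|q_n|\le A$ near $\omega$ for some constant $A$. By Lemma 3(b), $|q_n|\le e^{o(n)}$ on $K$. If $\beta<\infty$, then $\int_{\mathbb T^d}|p_n|^2\le ce^{2\beta n}$, and the Cauchy–Schwarz inequality on the coefficients gives $|q_n|\le ce^{\beta n}$.

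Lemma 4 thus applies to $q_n/A$. By the definition of $V$,
$$|q_n(\omega+z/n)\,\varphi(z/n)^{l_n}|\le A\,e^{(n+o(n))V(\omega+z/n)},\qquad z\in\mathbb C^d .$$
Here $\varphi(z/n)^{l_n}\to1$ locally uniformly. By (4), the entire functions $z\mapsto q_n(\omega+z/n)$ form a normal family, and each limit $G$ satisfies
$$|G(u-iy)|\le Ae^{h_B(y)} .$$
The Paley–Wiener–Schwartz theorem [19, Thm. 7.3.1] says that an entire function with this bound has spectrum in $B$. Each such limit satisfies $\sqrt{S(\omega)}\,G=g$ on $\mathbb R^d$. The limit is therefore unique, and both claims follow.

*Step 2: Every $g\in\mathcal H$ is a norm limit of elements of $L_nH_n$.*

Let $p$ be admissible of size $m$, with $p(\omega)=1$ and normalized delay $t$. Fix $0<\tau<1$ and put $p_n=p^{\lfloor\tau n/m\rfloor}$. Then $p_n(\omega+u/n)\to e^{i\tau t\cdot u}$ locally uniformly. Also $\sqrt{w_n}\,|p_n|\le c$ on all of $\mathbb T^d$, since outside $K$ the floor compensates for the gain.

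Let $\chi$ be a Schwartz function whose spectrum is a compact subset of the interior of $(1-\tau)\Delta$. Put
$$\chi_n(x)=\sum_{j\in\mathbb Z^d}\chi\big(n(x-\omega+2\pi j)\big).$$
By Poisson summation, the frequencies of $\chi_n$ lie in $n$ times the spectrum of $\chi$. Hence $p_n\chi_n$ has frequencies in $\Lambda_n$ for large $n$. Since $n^{d/2}L_n\chi_n\to\chi$ in $L^2$, dominated convergence gives
$$n^{d/2}L_n(\sqrt{w_n}\,p_n\chi_n)\to\sqrt{S(\omega)}\,e^{i\tau t\cdot u}\chi(u)\qquad\text{in }L^2 .$$

As $\tau$ and $p$ vary, the open sets $\tau t+(1-\tau)\operatorname{int}\Delta$ cover the interior of $B$. Indeed, an interior point equals $\tau t'$ for some $\tau<1$ and $t'\in B$, and $t$ can be taken arbitrarily close to $t'$. By a partition of unity, we obtain every function whose Fourier transform is smooth and compactly supported in the interior of $B$. These functions are dense in $\mathcal H$.

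*Step 3: Conclusion.*

The operator $\tilde P_n=L_nP_nL_n^*$ is the projection onto $L_nH_n$. For $g\in\mathcal H$, Step 2 gives $\tilde P_ng\to g$. For $g\perp\mathcal H$, every weak limit point of $\tilde P_ng$ lies in $\mathcal H$ by Step 1, so $\|\tilde P_ng\|^2=\langle\tilde P_ng,g\rangle\to0$. This proves the strong convergence.

The vector $f_n=n^{-d/2}L_nk_{n,\omega}$ represents evaluation at $0$ on $L_nH_n$. For every $g\in L^2$, Step 1 gives
$$\langle g,f_n\rangle=(\tilde P_ng)(0)\to(\Pi_Bg)(0)=\langle g,k_B\rangle .$$
Thus $f_n\to k_B$ weakly. Applying Step 1 to $f_n$ itself gives $\|f_n\|^2=f_n(0)\to k_B(0)=\|k_B\|^2$. Hence the convergence is in norm. ∎

### D. Proof of Theorem 1

Let $P_n$ and $Q_n$ be the projections of Theorem 2 for $w_n^X=S_X+e^{-2\beta_Xn}$ and $w_n^Y=S_Y+e^{-2\beta_Yn}$. Let $M_n$ be multiplication by $\rho_n$, where $\rho_n=S_{XY}/\sqrt{w^X_nw^Y_n}$ on $E$ and $\rho_n=0$ elsewhere. Then $\rho_n\to\rho$ in $L^\infty$, and $|\rho_n|^2\le|\rho|^2=\kappa$ on $E$.

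Take linear combinations of the entries of $\mathbf X$ and of $\mathbf Y$, whose coefficients define filters $p$ and $q$. Their variances are $\int|p|^2w_n^Xd\mu$ and $\int|q|^2w_n^Yd\mu$, and their covariance is $\int p\bar qS_{XY}d\mu$. The nonzero canonical correlations are therefore the nonzero singular values of $Q_nM_nP_n$. In particular, $\lambda_i\le\operatorname{ess\,sup}\kappa<1$.

Fix an integer $l\ge1$ and put $T_n=M_n(P_nM_n^*Q_nM_n)^{l-1}$. Then
$$\sum_i\lambda_i^l=\operatorname{tr}(M_n^*Q_nT_nP_n)=\int_E\overline{\rho_n(\omega)}\,\big\langle T_nk^X_{n,\omega},k^Y_{n,\omega}\big\rangle\,d\omega. \tag{11}$$
Lemma 3(a) gives $\|k^X_{n,\omega}\|^2\le cn^dD_X(\omega)$, and likewise for $Y$. Since $\|T_n\|\le1$, the integrand divided by $n^d$ is dominated by the integrable function $c\sqrt{D_XD_Y}$.

Let $\omega\in K_X^\circ\cap K_Y^\circ$ be a Lebesgue point of $S_X$, $S_Y$ and $\rho$. The operators $L_nM_nL_n^*$ and their adjoints converge strongly to the scalars $\rho(\omega)$ and $\overline{\rho(\omega)}$. Products of strongly convergent contractions converge strongly, and $L_n^*L_n=I$. By Theorem 2 and Plancherel's identity, the integrand in (11), divided by $n^d$, tends to
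$$\kappa(\omega)^l\,\big\langle(\Pi_{B_X}\Pi_{B_Y})^{l-1}k_{B_X},k_{B_Y}\big\rangle=(2\pi)^{-d}\,\kappa(\omega)^l\,v(\omega).$$
In the same way, $v(\omega)=\lim_n(2\pi/n)^d\langle k^X_{n,\omega},k^Y_{n,\omega}\rangle$, so $v$ is measurable and integrable.

Dominated convergence proves (3) for $F(\lambda)=\lambda^l$. Uniform approximation on $[0,\operatorname{ess\,sup}\kappa]$, by polynomials that vanish at $0$, proves it in general. The choice $F(\lambda)=-\frac12\log(1-\lambda)$ gives the mutual information rate.

Finally, for each fixed $\theta>0$, (3) applies to both sums in Lemma 1. The constraint integral in (1) is continuous in $\theta$, is strictly decreasing while positive, and ranges from $\infty$ to $0$. By monotonicity, $\theta_n\to\theta$. The objective in Lemma 1 is $\frac12$-Lipschitz in $\theta_n$, so $R_n^{ib}(C)\to\mathcal R_v(C)$. ∎

### E. Proof of Corollary 1

Put $\ell(r)=\frac12\log\frac{1+\Gamma}{1+\Gamma e^{-2r}}$. This function vanishes at $0$, is at most $\frac12\log(1+\Gamma)$, and is strictly concave when $\Gamma>0$. The allocation $r=\frac12\log^+(\Gamma/\theta)$ maximizes $\ell(r)-\frac{\theta}{1+\theta}r$ over $r\ge0$. Hence
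$$\mathcal R_v(C)=\max\Big\{\int_E\ell(r)\,v\,d\mu:\ r\ge0,\ \int_Er\,v\,d\mu\le C\Big\}.$$

Recall that $v\ge\operatorname{vol}\Delta=1$. If $r$ is optimal for the weight $1$, then $r/v$ is feasible for $v$, and $v\,\ell(r/v)\ge\ell(r)$. The inequality is strict where $v>1$ and $r>0$. Conversely, the optimal allocation for $v$ is feasible for the weight $1$, which gives the upper bound.

For the remaining claims, let $p$ be admissible, let $|y|=1$, and suppose that $\omega+\zeta y\in K$ for all real $|\zeta|<\varrho$. Apply the Poisson inequality to the function (6), with $x=\omega$. This gives
$$\tfrac1m\log|p(\omega-isy)|\le s\,h_\Delta(y)+\tfrac{2\beta}\pi\arctan(s/\varrho).$$
By Lemma 2,
$$h_{B(\omega)}(y)\le h_\Delta(y)+\frac{2\beta}{\pi\varrho}. \tag{12}$$
If the whole line lies in $K$, the last term is absent for every $\beta$. In particular, $B(\omega)=\Delta$ when $K=\mathbb T^d$.

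By (12), $v\to1$ almost everywhere as $\min(\beta_X,\beta_Y)\to0$. The bodies increase with $\beta$, so $v$ is dominated by its exact-sample value. That value is integrable by Theorem 1, and dominated convergence completes the proof. ∎

### F. Proof of Theorem 3

We compute $B(\omega)$ for $K=[-W,W]$ and a single exponent $\beta$. Let $W'$ solve $b(W')=\min(\beta,\beta^*)$. In the lower half-plane, take the principal branch of
$$g(z)=\sqrt{\frac{\cos z-\cos W'}{\cos z-\cos W}} .$$
As a function of $e^{-iz}$, it belongs to the Hardy space $H^1$ of the disc, has positive real part, and equals $1$ at the center. Thus $d\nu=\operatorname{Re}g\,d\mu$ is a probability measure. Its support is $K$, together with $\{W'\le|x|\le\pi\}$ when $W'<\pi$. The Herglotz formula reads
$$\int\cot\frac{z-x}2\,d\nu(x)=i\,g(z). \tag{13}$$

Put $U(z)=c_0+\int\log|\sin\frac{z-x}2|\,d\nu(x)$, with $c_0$ chosen so that $U(0)=0$. This function is continuous and even, is harmonic off the support of $\nu$, and equals $\frac12|\operatorname{Im}z|+O(1)$.

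By (13), its derivative along the real axis is $-\frac12\operatorname{Im}g$. This vanishes inside the support and equals $\frac12|g|$ on $(W,W')$. Therefore $U=0$ on $K$, and $U$ rises across $(W,W')$ to the value $b(W')$, which it keeps on $[W',\pi]$. Equation (13) also gives
$$\lim_{s\downarrow0}U(\omega\pm is)/s=\tfrac12g(\omega),\qquad|\omega|<W. \tag{14}$$

We claim that $V=U$. If $p$ is admissible, then $\frac1m\log|p|-U$ is subharmonic off the support of $\nu$, is bounded above, and is nonpositive on the support. The maximum principle gives $V\le U$.

Conversely, for even $m$, choose real points $x_1,\dots,x_m$ whose empirical measures converge weakly to $\nu$. Put
$$p_m(z)=e^{mc_0}\prod_{j=1}^m\sin\frac{z-x_j}2\in\mathcal P_m .$$
Off the real axis, $\frac1m\log|p_m|\to U$. On the real axis, $\frac1m\log|p_m|\le U+o(1)$ uniformly, because the logarithmic kernel is upper semicontinuous and $U$ is continuous. Hence $e^{-o(m)}p_m$ is admissible, and $V\ge U$ off the real axis, which is all that we use.

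Lemma 2 and (14) give $B(\omega)=[-\frac12g(\omega),\frac12g(\omega)]$. These intervals increase with $\beta$, so $B_X\cap B_Y$ is the one with the smaller exponent. Theorem 1 and Corollary 1 complete the proof. ∎

### G. Proof of Theorem 4

Let $U$ be the function of Appendix F with $W'=\pi$. The one-dimensional delay body at $\omega_j$ is then $[-a_j/2,a_j/2]$. We compute $B_X$, and obtain $B_Y$ by exchanging the coordinates.

*The square.* Restricting a filter in (2) to the line $x_2=\omega_2$ gives $|t_1|\le a_1/2$. The line $x_1=\omega_1$ lies in $K_X$, so (12) gives $|t_2|\le\frac12$. Products of high powers of one-dimensional filters in $x_1$ with pure delays in $x_2$ attain a dense subset of this rectangle. Hence
$$B_X=[-\tfrac{a_1}2,\tfrac{a_1}2]\times[-\tfrac12,\tfrac12],\qquad B_Y=[-\tfrac12,\tfrac12]\times[-\tfrac{a_2}2,\tfrac{a_2}2].$$
Their areas are $a_1$ and $a_2$, and their intersection is $\Delta$.

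*The turned square.* Now $\Delta=\{|t_1|+|t_2|\le r\}$ with $r=1/\sqrt2$. Filters in a single variable show that $B_X$ contains $(\pm ra_1,0)$ and $(0,\pm r)$.

Conversely, write an admissible filter as $p(z)=\sum_{|k|\le rm}p_k(z_1)e^{ikz_2}$. Each $p_k$ has degree at most $rm-|k|$. As a Fourier coefficient in $x_2$, it is bounded by $1$ on $[-W,W]$. Appendix F gives $|p_k(z_1)|\le e^{2(rm-|k|)U(z_1)}$, and so
$$|p(z)|\le(2rm+1)\exp\big(rm\max\{2U(z_1),|\operatorname{Im}z_2|\}\big).$$
Applying this bound to powers of $p$ removes the prefactor. By Lemma 2 and (14), $h_{B_X}(y)\le r\max(a_1|y_1|,|y_2|)$. Therefore
$$B_X=\{|t_1|/a_1+|t_2|\le r\},\qquad B_Y=\{|t_1|+|t_2|/a_2\le r\},$$
and the areas are again $a_1$ and $a_2$.

In the first quadrant, the intersection is the quadrilateral with vertices $(0,0)$, $(r,0)$, $(t_1^*,t_2^*)$ and $(0,r)$, where
$$t_1^*=\frac{ra_1(a_2-1)}{a_1a_2-1},\qquad t_2^*=\frac{ra_2(a_1-1)}{a_1a_2-1}.$$
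The whole intersection thus has area
$$2r(t_1^*+t_2^*)=1+\frac{(a_1-1)(a_2-1)}{a_1a_2-1}.$$
Theorem 1 and Corollary 1 give the statements about the rates. ∎
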